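# NETWORK RESISTANCE LIMITS ACCELERATED EXACT DIFFUSION FOR NONCONVEX MINIMAX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact Diffusion with STORM momentum was recently proposed for nonconvex-PL minimax problems, with a guarantee that depends on the network through its spectral gap $1-\lambda$. We determine how far this guarantee can be improved. Let $L$ and $\ell$ be the smoothness constants of the costs and of the gradient noise, $\sigma^2$ the noise variance, $\kappa$ the condition number, $\Delta$ the initial gap, and $K$ the number of agents. With the best constant parameters obeying the usual step-size ratio $\mu_x\le\mu_y/\kappa^2$, the worst-case per-agent sample complexity is

$$\Theta\Big(\frac{\kappa^2L\Delta}{(1-\lambda)\varepsilon^2}+\frac{\kappa^2\ell\Delta\sqrt R}{\varepsilon^2}+\frac{\kappa^3\ell\sigma\Delta}{K\varepsilon^3}\Big),$$

where $R$ is a form of the network's mean effective resistance. This holds on every walk-regular network whose second eigenvalue $\lambda\ge1/2$ is repeated, provided that $\kappa$ exceeds an absolute constant, $\varepsilon\le c\sigma L/\ell$, and $\Delta$ is sufficiently large. The same formula holds for gradient tracking, with a smaller $R$. The middle term comes from gradient noise that feeds on the agents' own motion. When $\ell\gg L$, it can cost a factor $\sqrt K$ over exact averaging even if $\lambda=1/2$.

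***Index Terms*—** Decentralized minimax optimization, exact diffusion, STORM momentum, lower bounds, effective resistance

## 1. INTRODUCTION

We study $K$ agents that jointly solve

$$\min_x\max_y\ J(x,y)=\frac1K\sum_{k=1}^KJ_k(x,y),\qquad J_k(x,y)=\mathbb E\,Q_k(x,y;\xi_k),\tag{1}$$

from streaming samples. The cost may be nonconvex in $x$ and satisfies a Polyak-Łojasiewicz (PL) condition in $y$.

Cai, Alghunaim and Sayed [1] combined Exact Diffusion (ED) [2] with STORM momentum [3] for this problem. They obtained the per-agent sample complexity

$$\mathcal O\Big(\frac{\kappa^3}{K\varepsilon^3}+\frac{\kappa^2}{(1-\lambda)^2\varepsilon^2}+\frac{\kappa^{1.5}K^{0.5}}{(1-\lambda)^{9/4}\varepsilon^{1.5}}\Big).\tag{2}$$

For the gradient tracking (GT) counterpart [4], their extended work [5] has $(1-\lambda)^{-3}$ in the second term. These are the best bounds we know for the two methods, and we know of no matching lower bound for either.

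More is known without variance reduction. In minimization, GT admits step sizes linear in the spectral gap [6]. The work [7] relates the admissible step size of decentralized SGD to an effective number of neighbors, and [8, 9] bound noise terms by averages over the whole spectrum. For a single agent, [10] finds the tight complexity of plain stochastic gradient descent ascent under the PL condition. With variance reduction, the exponent in $\varepsilon^{-3}$ is optimal [11]. None of these works treats the loop that STORM closes over a network: its noise grows with the distance an agent moves, and that distance is driven by the noise. This leads to the question:

**Q:** *What is the true complexity of ED with STORM on a given network, and does the spectral gap determine it?*

Our contributions are as follows. 1) We improve (2) for ED and GT on every network, reducing the dependence on the gap to $(1-\lambda)^{-1}$. 2) On walk-regular networks, we show that the noise loop restricts the step size through the network resistance, whatever the smoothing factor. 3) We prove a lower bound that matches our upper bound in all parameters, under the conditions of Theorem 3.

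The lower bounds concern these two methods with constant parameters, in unrestricted dimension. They do not cover methods such as [12] that gossip many times per iteration.

The mode-by-mode accounting of noise follows [7, 8, 9]; a version of the GT case of (6) is Lemma 4 of [9]. The two elementary instances in Appendix D.1 are standard and appear in [10]. That work also passes dual noise to the primal variable through a periodic function, as our helical cost does.

**Notation.** We write $z=(x,y)$. Capital letters such as $Z_i$ stack the agents' vectors, $z_{c,i}$ is their centroid, and a tilde denotes deviation from the centroid. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2. ALGORITHM DESCRIPTION

### 2.1. Revisiting core techniques

All agents start at $z_0$. Agent $k$ averages $b_0$ stochastic gradients to form $m_{k,0}$, and then uses the STORM update

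$$m_{k,i}=(1-\beta)\big[m_{k,i-1}-\nabla Q_k(z_{k,i-1};\xi_{k,i})\big]+\nabla Q_k(z_{k,i};\xi_{k,i}).$$

The $x$- and $y$-blocks may have different smoothing factors $\beta_x,\beta_y$. Let $D=\mathrm{diag}(\mu_xI,-\mu_yI)$ act within each agent, and let the combination matrix $W$ act across agents. With $Z_{-1}=Z_0$ and $M_{-1}=0$, the two methods are

$$Z_{i+1}=2WZ_i-W^qZ_{i-1}-W^qD(M_i-M_{i-1}).\tag{3}$$

The choice $q=1$ is ED, that is, Algorithm 1 of [1] with an adapt-then-combine first step. The choice $q=2$ is adapt-then-combine GT [4, 5] with its tracking variable eliminated. As in [1], performance is measured by

$$\mathcal G_T=\frac1T\sum_{i=0}^{T-1}\mathbb E\|\nabla J(z_{c,i})\|^2.$$

### 2.2. Network representation

Write $W=U\,\mathrm{diag}(\lambda_j)\,U^\top$ with $U$ orthogonal and $\lambda_1=1$. Put $p_j=\lambda_j^q$ and $r_j=(1-\lambda_j)^q$. Along the $j$-th eigenvector, (3) reads

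$$\hat z_{i+1}=(1+p_j-r_j)\hat z_i-p_j\hat z_{i-1}-p_jD(\hat m_i-\hat m_{i-1}).\tag{4}$$

In particular, $z_{c,i+1}=z_{c,i}-Dm_{c,i}$.

Let $n_k=\nabla Q_k-\nabla J_k$ and $\theta=1-\beta$. The estimator error $e_{k,i}=m_{k,i}-\nabla J_k(z_{k,i})$ obeys

$$e_{k,i}=\theta e_{k,i-1}+w_{k,i},\qquad w_{k,i}=n_k(z_{k,i};\xi_{k,i})-\theta\, n_k(z_{k,i-1};\xi_{k,i}),\tag{5}$$

with $w_{k,0}=e_{k,0}$. Given the past, the innovations $w_{k,i}$ are centered and independent across agents.

We define the *resistance* of the network by

$$R=\max_k\sum_{j\ge2}U_{kj}^2h_j,\qquad h_j=\frac{2p_j^2}{(1-p_j)(2+2p_j-r_j)}=\Theta\Big(\frac{\lambda_j^{2q}}{1-\lambda_j}\Big).\tag{6}$$

## 3. THEORETICAL RESULTS

### 3.1. Assumptions

**Assumption 1 (Cost function).** *Each $\nabla J_k$ is $L$-Lipschitz. The maximum $P(x)=\max_yJ(x,y)$ is attained, and $\|\nabla_yJ\|^2\ge2\nu(P-J)$, where $\kappa=L/\nu\ge1$. Initially,*

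$$2P(x_0)-J(z_0)-\inf P\le\Delta,\qquad \zeta^2\triangleq\frac1K\sum_k\|\nabla J_k(z_0)-\nabla J(z_0)\|^2\le L\Delta .$$

**Assumption 2 (Gradient noise).** *Samples are independent, $\mathbb E\,n_k(z;\xi)=0$, and*

$$\mathbb E\|n_k(z;\xi)\|^2\le\sigma^2,\qquad \mathbb E\|n_k(z;\xi)-n_k(z';\xi)\|^2\le\ell^2\|z-z'\|^2.$$

Up to absolute constants, the smoothness and noise conditions of [1] are the case $\ell=L$. We separate the two constants because $\ell$ can be much larger. For least squares with standard Gaussian regressors in $\mathbb R^d$, for example, $\ell/L=\sqrt{d+1}$.

**Assumption 3 (Network).** *$W$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda=\lambda_2\ge\dots\ge\lambda_K\ge0$.*

This is the network assumption of [1]. We put $\gamma=1-\lambda$, so that $R\le2/\gamma$.

We call $W$ *walk-regular* if each of its powers has a constant diagonal, as on rings, tori and hypercubes. Every function of $W$ then has a constant diagonal, and $R=\frac1K\sum_{j\ge2}h_j$. If also $K\ge3$ and the self-weights are at least $1/2$, then $R$ is of the order of $\frac2K\sum_{j\ge2}(1-\lambda_j)^{-1}$. This is the mean effective resistance between two agents.

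An *instance* is a problem of any finite dimension, with a starting point, that satisfies Assumptions 1–2. All results assume Assumption 3 and hold for both $q=1$ and $q=2$.

### 3.2. Main results

**Theorem 1 (Upper bound).** *Let $\beta_x=\beta_y=\beta\in(0,1]$ and $S=R+1/(K\beta)$. If $\mu_y\le c/(L/\gamma+\ell\sqrt S)$ and $\mu_x\le\mu_y/(32\kappa^2)$, then on every instance*

$$\mathcal G_T\le\frac{2\Delta}{\mu_xT}+C\frac{\mu_y}{\mu_x}\Big[S\sigma^2\Big(\beta^2+\frac1{b_0T}\Big)+\frac{\zeta^2}{\gamma T}\Big].\tag{7}$$

**Corollary 1.** *Suppose that $\lambda\ge1/2$ or $K\varepsilon^2\le\kappa^2\sigma^2$, and define*

$$T_\varepsilon=\frac{\kappa^2\Delta}{\varepsilon^2}\Big(\frac L{1-\lambda}+\ell\sqrt R+\frac{\kappa\ell\sigma}{K\varepsilon}\Big).\tag{8}$$

*A suitable choice of parameters gives $\mathcal G_T\le\varepsilon^2$ with $T=\lceil CT_\varepsilon\rceil$ and $b_0=\lceil1/(\beta^2T)\rceil$. The chosen $\beta$ does not depend on $\Delta$.*

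*Proof.* See Appendix A. □

The next result shows that no smoothing factor removes the restriction on $\mu_y\ell\sqrt R$.

**Theorem 2 (Resistance barrier).** *Let $W$ be walk-regular, $\kappa\ge8$ and $\Delta\ge L\sigma^2/\ell^2$. Suppose that $\mu_y\le2/L$ and*

$$\mu_y^2\ell^2R\ge C_0\,(1+\mu_yL/\gamma),\tag{9}$$

*where $C_0$ is a large absolute constant. Take any $\mu_x>0$, $\beta_x,\beta_y\in[0,1]$, $b_0\ge1$ and $T\ge T_0(1+\log b_0)$, where $T_0$ depends only on $W$. Then some instance in which all agents have the same data distribution satisfies $\mathcal G_T\ge c\,\sigma^2L^2/\ell^2$.*

*Proof.* See Appendices B and C. □

The proof rests on an exact identity, (16). For every $\beta$, it splits $R$ into the gain of the noise loop and the disagreement caused by fresh noise. Changing $\beta$ only moves weight from one part to the other.

Let $\mathcal C(\varepsilon)$ be the least $b_0+T$ for which some constant parameters $0<\mu_x\le\mu_y/\kappa^2$ and $\beta_x,\beta_y\in[0,1]$ give $\mathcal G_T\le\varepsilon^2$ on every instance. This covers every tuning allowed in Theorem 1 of [1].

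**Theorem 3 (Tight complexity).** *There are absolute constants $c,\kappa_0$ with the following property. Let $W$ be walk-regular, and let $\lambda\ge1/2$ have multiplicity at least two. If $\kappa\ge\kappa_0$, $0<\varepsilon\le c\sigma L/\ell$ and $\Delta\ge\Delta_0(W,L,\ell,\sigma,\nu,\varepsilon)$, then*

$$\mathcal C(\varepsilon)=\Theta(T_\varepsilon),$$

*with absolute implied constants.*

*Proof.* See Appendix D. □

For $\ell=L$, the middle term of (8) is absorbed by the first. The second term of (2) therefore improves by a factor $1-\lambda$, and its third term can be dropped. Under the conditions of Theorem 3, no further improvement is possible, including in the powers of $\kappa$. The transient time to linear speedup falls from $\mathcal O(K^2/(1-\lambda)^6)$ in [1] to $\mathcal O(K^2/(1-\lambda)^3)$.

The ratio of $h_j$ for GT to $h_j$ for ED is $\lambda_j^2(1+3\lambda_j)/(1+\lambda_j)^3\le1/2$. Hence, under the same conditions, ED cannot beat GT in worst-case sample complexity by more than a constant factor.

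## 4. EXAMPLES

With self-weight $1/2$ and equal weights on neighbors, the standard spectra give the following orders.

| Network | $1/(1-\lambda)$ | $R$ |
|---|---|---|
| Ring | $K^2$ | $K$ |
| 2D torus | $K$ | $\log K$ |
| 3D torus | $K^{2/3}$ | $1$ |
| Hypercube | $\log K$ | $1$ |

Within the range of Theorem 3, the resistance term dominates for suitable $\ell$ and $\varepsilon$ exactly when $KR(1-\lambda)\gg\kappa$. For fixed $\kappa$ and large $K$, this happens on the tori and the hypercube, but not on the ring.

For instance, fix $\kappa=\kappa_0$, take $\ell=L\sqrt K$ and $\varepsilon=c\sigma/\sqrt K$, and let $\Delta$ be large. With exact averaging $R=0$, so Corollary 1 gives $\mathcal O(L\Delta/\varepsilon^2)$ samples per agent. On the hypercube, Theorem 3 gives $\Theta(\sqrt K\,L\Delta/\varepsilon^2)$. The same loss occurs for $W=\frac12(I+\frac1K\mathbb 1\mathbb 1^\top)$, whose spectral gap is $1/2$. Thus no function of the spectral gap alone bounds the cost of decentralization for these methods.

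## 5. CONCLUSIONS

We obtained matching bounds for ED and GT with STORM under the conditions of Theorem 3. The network enters through its spectral gap, which multiplies the curvature of the costs, and through its resistance, which multiplies the smoothness of the noise. Matching lower bounds for irregular networks, small initial gaps and time-varying parameters remain open.

## APPENDIX A. THE UPPER BOUND

Throughout the appendices, $\mu=\mu_y$, and $\alpha'_s=\alpha_s-\alpha_{s-1}$ for any sequence $\alpha$.

**Lemma 1.** *Let $0\le p\le1-\gamma$ and $\gamma^2\le r\le1$. Let*

$$\alpha_{s+1}=(1+p-r)\alpha_s-p\alpha_{s-1}+f_s,\qquad\alpha_0=\alpha_{-1}=0.$$

*On any horizon, the maps $f\mapsto\alpha'$ and $f\mapsto\alpha$ have Euclidean operator norms at most $4/(1-p)$ and $6/\gamma^2$, respectively. If $f$ is a unit impulse at time $0$, then*

$$\sum_s\alpha_s'^2=\frac2{(1-p)(2+2p-r)},\qquad\sum_s\alpha_s^2\le\gamma^{-2}\sum_s\alpha_s'^2 .$$

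*Proof.* The polynomial $\chi(z)=z^2-(1+p-r)z+p$ has its roots in the open unit disk, because $0\le p<1$ and $\chi(\pm1)>0$. For $|z|=1$ and $v=1-\mathrm{Re}\,z$,

$$|\chi(z)|^2=(r-(1+p)v)^2+(1-p)^2v(2-v),\qquad|z-1|^2=2v.$$

Using the second term if $v\le3/2$, and the first otherwise, gives $|\chi|\ge(1-p)|z-1|/4$. If $v>r/4$, this is at least $\gamma^2/6$. If $v\le r/4$, the first term gives $|\chi|\ge r/2$. Parseval's identity and causality yield both norm bounds.

For the impulse, put $\phi=1+p-r$, $A_0=\sum\alpha_s^2$ and $A_1=\sum\alpha_s\alpha_{s-1}$. The recursion gives

$$(1+p)A_1=\phi A_0,\qquad A_0=(\phi^2+p^2)A_0-2p\phi A_1+1.$$

Hence $A_0=(1+p)/((1-p)r(2+2p-r))$ and $\sum\alpha_s'^2=2rA_0/(1+p)$. □

For a mode $j\ge2$, let $\alpha_j$ be this impulse response, and define

$$\pi_{j,s}=\theta\pi_{j,s-1}+p_j\alpha'_{j,s},\qquad\pi_{j,0}=0.\tag{10}$$

By (4)–(5), the innovations contribute $-D\sum_s\pi_{j,s}\hat w_{i-s}$ to $\hat z_i$. The sequence $\pi_j$ is $p_j\alpha_j$ passed through the filter $(z-1)/(z-\theta)$, whose gain is at most $2$. Therefore $\sum_s\pi_{j,s}'^2\le4h_j$ and $\sum_s\pi_{j,s}^2\le4h_j/\gamma^2$.

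**Proof of Theorem 1.** For stacked sequences write $[A]^2=\frac1{KT}\sum_{i<T}\mathbb E\|A_i\|^2$. For centroid sequences omit the factor $1/K$. Let $V_i=Z_i-Z_{i-1}$, so that $[V]^2=[v_c]^2+[\tilde V]^2$.

*Disagreement.* Recursion (4) has three inputs: the initial gradients, the later gradient increments of norm at most $L\|V_i\|$, and the mutually uncorrelated innovations. Applying Lemma 1 and the bounds on $\pi_j$ to them gives

$$[\tilde V]^2+\gamma^2[\tilde Z]^2\le C\mu^2B,\qquad B\triangleq\frac{\zeta^2}{\gamma T}+\frac{L^2}{\gamma^2}[V]^2+S[w]^2.\tag{11}$$

By (5),

$$[w]^2\le\frac{\sigma^2}{b_0T}+2\beta^2\sigma^2+2\ell^2[V]^2,\qquad[e_c]^2\le\frac{[w]^2}{K\beta}.$$

Let $\Xi$ be the bracket in (7), and let $\epsilon_0=\mu^2(L^2/\gamma^2+\ell^2S)$. Then

$$B\le2\Xi+2\epsilon_0\big([v_c]^2/\mu^2+CB\big).$$

Put $\delta_i=m_{c,i}-\nabla J(z_{c,i})$. Since $\mu L\le\gamma$, we have $[\delta]^2\le2[e_c]^2+2L^2[\tilde Z]^2\le CB$. The step-size condition makes $\epsilon_0$ as small as we wish, so

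$$[\delta]^2\le C\Xi+[v_c]^2/(2\mu^2).\tag{12}$$

*Descent.* We use two standard consequences of Assumption 1. First, $\nabla P$ is $2\kappa L$-Lipschitz and equals $\nabla_xJ(x,y^\star)$ for any maximizer $y^\star$ [13]. Second, $y$ lies within $\|\nabla_yJ\|/\nu$ of a maximizer [14]. Thus $\|\nabla P-\nabla_xJ\|\le\kappa\|\nabla_yJ\|$.

Let $\Phi=2P-J-\inf P\ge0$ and $m_{c,i}=(m^x,m^y)$. At the centroid, smoothness gives

$$\Phi_{i+1}-\Phi_i\le-\mu_x\langle2\nabla P-\nabla_xJ,m^x\rangle-\mu\langle\nabla_yJ,m^y\rangle+\tfrac52\kappa L\mu_x^2\|m^x\|^2+\tfrac L2\mu^2\|m^y\|^2 .$$

Apply $-2\langle g,m\rangle=\|m-g\|^2-\|g\|^2-\|m\|^2$ to both blocks, and use

$$2|\langle\nabla P-\nabla_xJ,m^x\rangle|\le8\kappa^2\|\nabla_yJ\|^2+\tfrac18\|m^x\|^2.$$

Since $\mu L\le1/2$ and $\mu_x\le\mu/(32\kappa^2)$, we obtain

$$\Phi_{i+1}-\Phi_i\le-\frac{\mu_x}2\|\nabla J\|^2-\frac1{4\mu}\|v_{c,i+1}\|^2+\frac\mu2\|\delta_i\|^2.$$

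Summing over $i$ and inserting (12) proves (7). □

**Proof of Corollary 1.** Let $n_\varepsilon=\kappa^2\sigma^2/(K\varepsilon^2)$. Since $KR\ge h_2\ge p_2^2$, the hypothesis gives $n_\varepsilon+KR\ge1/16$. Choose $1/\beta=C'(n_\varepsilon+KR)$ with $C'\ge16$ a large constant. Then

$$S\le\frac2{K\beta}=2C'\Big(R+\frac{n_\varepsilon}K\Big),\qquad\kappa^2S\beta^2\sigma^2\le\frac{2\varepsilon^2}{C'}.$$

Take the largest step sizes allowed by Theorem 1, and use $\zeta^2\le L\Delta$ in (7). □

## APPENDIX B. THE STOCHASTIC INSTANCES

In this appendix $W$ is walk-regular. The variable $y$ contains $d$ *flat* coordinates, on which the cost does not depend, and $d$ *phase* coordinates. Noise acts only on these $2d$ coordinates. All other gradient estimates are therefore exact, and only $\beta=\beta_y$ matters.

### B.1. Two noise models

In the *additive* model, $Q_k-J$ is linear, with gradient distributed as $\mathcal N(0,\frac{\sigma^2}{2d}I)$.

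In the *field* model, $Q_k-J$ is a smooth centered Gaussian field on $\mathbb R^{2d}$. Its covariance at displacement $v$ is $\frac{\sigma^2\varrho^2}{2d}e^{-\tau(v)}$, where $\varrho^2=2\sigma^2/\ell^2$ and $\tau(v)=\|v\|^2/(2\varrho^2)$. Its gradients have cross-covariance

$$\frac{\sigma^2}{2d}e^{-\tau}\big(I-vv^\top/\varrho^2\big).$$

The gradient variance is thus $\sigma^2$. The mean-square gradient increment is $2\sigma^2(1-e^{-\tau}(1-\tau/d))\le4\sigma^2\tau=\ell^2\|v\|^2$. Both models satisfy Assumption 2.

Define the loop gain over $N$ steps by

$$\Gamma_N=\theta\mu^2\ell^2\sum_{s=1}^Nk_s,\qquad k_s=\frac1K\Big(\theta^{2s-2}+\sum_{j\ge2}\pi_{j,s}'^2\Big).$$

The next lemma says that a large gain restores the innovations to full variance, however small $\beta$ is.

**Lemma 2.** *In the field model, suppose that $\Gamma_N\ge16$, and let $i_0=CN\log(2N+Kb_0/(\mu\ell)^2)$. Fix $T$. For all large $d$, uniformly over the cost, each of the $2d$ noisy coordinates of $w_{k,i}$ has second moment at least $\sigma^2/(4d)$ whenever $i_0\le i\le T$.*

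*Proof.* Let $v$ be the last displacement of agent $k$ in the noisy coordinates. Given the past, $w_{k,i}$ is Gaussian. Its covariance lies between $\frac{\sigma^2}{2d}(1+\theta^2-2\theta e^{-\tau(v)})I$ and $\frac{2\sigma^2}dI$. In particular, it is at least $\frac{\sigma^2}{2d}F_{k,i}I$, where

$$F_{k,0}=1/b_0,\qquad F_{k,i}=\beta^2+\theta\min\{1,\ \ell^2\|v^\circ_{k,i}\|^2/(4\sigma^2)\},$$

and $\circ$ denotes the flat coordinates.

In these coordinates, $V_i^\circ=\mu\sum_{s=1}^iA_sw^\circ_{i-s}$. Here $A_s$ is the function of $W$ with eigenvalues $\theta^{s-1}$ for $j=1$ and $\pi'_{j,s}$ for $j\ge2$. By walk-regularity, every row of $A_s$ has squared norm $k_s$.

Thus $v^\circ_{k,i}=\sum_sY_s$ is a sum of at most $T$ conditionally Gaussian martingale differences. Their conditional covariances satisfy $\Sigma_s\preceq\mathcal O(1/d)I$ as $d\to\infty$. The quantity

$$\|v_{k,i}^\circ\|^2-\sum_s\mathrm{tr}\,\Sigma_s=\sum_s\Big(2\Big\langle\sum_{s'<s}Y_{s'},Y_s\Big\rangle+\|Y_s\|^2-\mathrm{tr}\,\Sigma_s\Big)$$

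is a martingale sum with variance $\mathcal O(1/d)$. Induction on $i$ now gives $F_{k,i}\ge f_i-o(1)$ in probability, where

$$f_0=1/b_0,\qquad f_i=\beta^2+\theta\min\Big\{1,\ \frac{\mu^2\ell^2}8\sum_{s=1}^ik_sf_{i-s}\Big\}.$$

Consider $1\le i\le N$. If $\beta\ge1/(2N)$, then $f_i\ge1/(4N^2)$. Otherwise $\theta^{2N}\ge1/4$, and the term $s=i$ gives $f_i\ge\min\{1/2,\mu^2\ell^2/(32Kb_0)\}$.

Now suppose that $N$ consecutive values of $f$ are at least $\varphi\le3/4$. By induction, all later values are at least

$$\beta^2+\min\{\theta,2\varphi\}\ge\min\{3/4,2\varphi\}.$$

Repeated doubling gives $f_i\ge3/4$ for $i\ge i_0$. Hence $\mathbb EF_{k,i}\ge1/2$ for large $d$. □

Put $\sigma_*=\sigma$ in the field model, under the conditions of Lemma 2. Put $\sigma_*=\beta\sigma$ and $i_0=1$ in the additive model.

For one phase coordinate, consider $\Theta=\sum_{k,\,i\le T}c_{k,i}w_{k,i}$ with a nonzero deterministic coefficient vector $\mathbf c$. Call $\mathbf c$ *recent* if the indices $i\ge i_0$ carry at least half of $\|\mathbf c\|^2$. In the additive model, require also that $\sum_kc_{k,0}^2\le\beta^2\|\mathbf c\|^2$.

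For recent coefficients, orthogonality gives $\mathbb E\Theta^2\ge\sigma_*^2\|\mathbf c\|^2/(8d)$. The upper bounds on the conditional variances make $\Theta$ sub-Gaussian, so $\mathbb E\Theta^4\le C\sigma_*^4\|\mathbf c\|^4/d^2$. Consequently there are absolute constants $C_1\ge1$ and $c_1>0$ with the following property. If $\rho_0^2$ is within a factor $2$ of $\sigma_*^2\|\mathbf c\|^2/d$ and $\rho=C_1\rho_0$, then

$$\mathbb E\Big[\tfrac12(\Theta/\rho)^2-\tfrac16|\Theta/\rho|^3-\tfrac12(\Theta/\rho)^4\Big]\ge c_1.\tag{13}$$

### B.2. A cost whose maximizers form a helix

Every agent has the same cost, a sum of $d$ copies of one block, and starts at the origin. A block has a primal variable $x\in\mathbb R^2$, a dual variable $u\in\mathbb R^2$ and a dual phase $t\in\mathbb R$. For $\rho>0$ and a radius $a=\eta\rho$, define

$$o(t)=\Big(\cos\frac t\rho,\ \sin\frac t\rho\Big),\qquad\psi=\Big(1+\frac{\|x\|^2+\|u\|^2}{\rho^2}\Big)^{-1/2},\qquad\omega=u-a\psi\,o(t),$$

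$$H(x,u,t)=\Lambda\langle x,\omega\rangle-\frac g2\|\omega\|^2 .$$

*Type I* has $(g,\Lambda)=(L/4,0)$, and *type II* has $(g,\Lambda)=(2\nu,L/4)$. Assume $\kappa\ge8$, so that $2\nu\le g\le L/4$.

Put $X=\Lambda x/g$. Since $\|\nabla\psi\|\le1/\rho$, differentiation gives

$$\nabla_uH=g(X-\omega-E_1),\qquad\nabla_xH=\Lambda(\omega-E_2),\tag{14}$$

where $\|E_1\|$, $\|E_2\|$ and $|\partial_tH|/g$ are at most $\eta\|X-\omega\|$. In type I the variable $x$ stays at $0$, and there we use (14) with $E_2=0$.

**Lemma 3.** *Let $\eta$ be at most a small absolute constant. Then the cost is $L$-smooth and $\nu$-PL, with $\zeta=0$ and initial gap $dga^2/2$.*

*Suppose also that $\mu\le2/L$, and in type II that $\mu_x\le\mu/\kappa^2$. Then in each block and on each sample path,*

$$\mathrm{rms}(\nabla_uH)\le Cga,\qquad\mathrm{rms}\big(E_1,\ E_2,\ a(1-\psi),\ \partial_tH/g\big)\le C\eta a.\tag{15}$$

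*The root mean square is taken over agents and times $i<T$. The same bounds hold along the centroid.*

*Proof.* Expand

$$H=\Lambda\langle x,u\rangle-\tfrac g2\|u\|^2+a\psi\langle gu-\Lambda x,o\rangle-\tfrac g2a^2\psi^2.$$

The first two terms have Hessian norm at most $L/2$. After the variables are scaled by $\rho$, the functions $\psi$, $\psi u$, $\psi x$ and $o$ have bounded derivatives up to order two. The remaining terms therefore have Hessian norm at most $C\eta L\le L/2$.

The map $u\mapsto\omega$ is the identity plus an $\eta$-Lipschitz map, so it is onto. Hence $\max_{u,t}H=g\|X\|^2/2$, and the dual gap is $g\|X-\omega\|^2/2$. Since $\|\nabla_uH\|\ge(1-\eta)g\|X-\omega\|$, the PL condition follows. So does the value of the initial gap.

By (14), the gradient step for the pair $(u,X)$ equals $-\mu g\,\mathcal A\,((u,X)-f)$, where

$$\mathcal A=\begin{pmatrix}1&-1\\ \delta&0\end{pmatrix},\qquad\delta=\frac{\mu_x\Lambda^2}{\mu g^2}\le\frac1{64},\qquad f=(a\psi o+E_2,\ E_1+E_2).$$

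The matrix $\mathcal A$ has eigenvalues $\vartheta_\pm=(1\pm\sqrt{1-4\delta})/2\in[0,1]$. Its eigenvectors $(1,1-\vartheta_\pm)$ form a basis of bounded condition number.

Fix one eigencomponent and one network mode $j$, and put $\epsilon=p_j\mu g\vartheta_\pm\in[0,p_j/2]$. For $j\ge2$, recursion (4) is that of Lemma 1 with $p=p_j-\epsilon$ and input $\epsilon f'$. The gain from $f$ is therefore at most $4\epsilon/(1-p)\le4$. For $j=1$, the recursion is an exponential average, with gain at most $1$. Thus

$$\mathrm{rms}(u,X)\le C\,\mathrm{rms}(f)\le Ca+C\eta\,\mathrm{rms}(u,X),$$

and so $\mathrm{rms}(u,X)\le Ca$. Jensen's inequality gives the same bound for the centroid. Finally, (15) follows from (14) and $1-\psi\le(\|X\|+\|u\|)/\rho$, which holds along the iterates and their centroid. □

## APPENDIX C. PROOF OF THEOREM 2

Define

$$\Pi=\frac1K\sum_{j\ge2}\sum_s\pi_{j,s}^2,\qquad\Upsilon=\frac1K\sum_{j\ge2}\sum_s\pi_{j,s}'^2\le4\Pi.$$

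Sum the identity $(\pi_s-\theta\pi_{s-1})^2=\theta\pi_s'^2+\beta\pi_s^2-\theta\beta\pi_{s-1}^2$ over times and modes. By (10) and Lemma 1,

$$R=\theta\Upsilon+\beta^2\Pi\qquad\text{for every }\beta\in[0,1].\tag{16}$$

The sequence $\pi_j$ is the convolution of the summable sequence $p_j\alpha_j$ with $(1,-\beta,-\beta\theta,-\beta\theta^2,\dots)$. Beyond lag $n$, the latter has squared norm at most $\beta\theta^{2n}\le1/(2n)$. Hence there is an $N$, depending only on $W$, such that

$$\frac1K\sum_{j\ge2}\sum_{s\ge N}\pi_{j,s}^2\le\frac R{16}\qquad\text{for every }\beta.\tag{17}$$

We choose the noise according to (16).

- If $\beta^2\Pi\ge R/2$, use the additive model.
- Otherwise $\theta\Upsilon\ge R/2$, and we use the field model. By (17), lags above $N$ contribute at most $R/4$ to $\Upsilon$. Thus $\Gamma_N\ge\mu^2\ell^2R/4\ge16$, and Lemma 2 applies.

In both cases $\Pi\ge R/8$ and $\sigma_*^2\Pi\ge\sigma^2R/8$.

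Use the type I cost with $d$ large and

$$\rho_0^2=\mu^2\sigma_*^2\Pi/d,\qquad\rho=C_1\rho_0,\qquad a=\sigma/(\ell\sqrt d).$$

Its initial gap is at most $\Delta$, and (9) gives $\eta^2(1+\mu L/\gamma)\le8/C_0$.

Fix a block. The phase disagreement $t_{k,i}-t_{c,i}$ is the sum of a response $\Theta_{k,i}$ to the innovations and a response to $\partial_tH$. By Lemma 1 and (15), the second response has root mean square at most $C(\mu L/\gamma)\eta^2\rho\le C\rho/C_0$.

Choose $T_0$ so that $T/2\ge N+i_0$. This is possible because $(\mu\ell)^{-2}\le R$. For $i\ge T/2$, walk-regularity and (17) show that the coefficients of $\Theta_{k,i}$ are recent, with squared norm in $[\mu^2\Pi/2,\mu^2\Pi]$. Thus (13) applies.

Let $\mathsf M_n=\frac1K\sum_k|\Theta_{k,i}/\rho|^n$. Since $\sum_k\Theta_{k,i}=0$, Taylor's formula gives

$$\Big\|\frac1K\sum_ko(\Theta_{k,i})\Big\|\le\Big|1-\frac{\mathsf M_2}2\Big|+\frac{\mathsf M_3}6\le1-\frac{\mathsf M_2}2+\frac{\mathsf M_3}6+\frac{\mathsf M_4}2 .$$

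The expectation is at most $1-c_1$. A common shift of the phases does not change this norm. Hence $\bar o_i=\frac1K\sum_ko(t_{k,i})$ satisfies

$$\frac1T\sum_{i<T}\mathbb E\|\bar o_i\|\le1-\frac{c_1}3+\frac C{C_0}.$$

By (14), $u_c$ is an exponential average of the network means of $a\psi o-E_1$. For $C_0$ large, (15) therefore gives

$$\frac1T\sum_{i<T}\mathbb E\|u_{c,i}\|\le(1-c_1/4)a.$$

So on average the centroid stays a fixed fraction of the radius away from the helix. At the centroid,

$$\|\nabla_uH\|\ge g\big(a-\|u_c\|-a(1-\psi)-\|E_1\|\big).$$

By (15), the expected time average of the right side is at least $c_1ga/8$. Squaring and summing over the $d$ blocks gives $\mathcal G_T\ge c\,dL^2a^2=c\,\sigma^2L^2/\ell^2$. □

## APPENDIX D. PROOF OF THEOREM 3

Corollary 1 gives the upper bound, since $b_0=1$ for large $\Delta$. For the lower bound, fix parameters that attain $\mathcal C(\varepsilon)$.

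### D.1. Reduction to the dual step size

The noiseless cost $-Ly^2/2$, started at $2\varepsilon/L$, shows that $\mu\le2/L$.

Next take a noiseless cost that depends only on a scalar $x$. Let it equal $Lx^2/2$ for $x\le2\varepsilon/L$ and continue linearly with slope $2\varepsilon$. Start at $x_0=\Delta/(2\varepsilon)$. If $\Delta\ge8\varepsilon^2/L$, the gradient equals $2\varepsilon$ for at least $\Delta/(8\mu_x\varepsilon^2)$ iterates. Hence

$$T\ge\frac{\Delta}{2\mu_x\varepsilon^2}\ge\frac{\kappa^2\Delta}{2\mu\varepsilon^2}.\tag{18}$$

Thus $T$ grows at least linearly in $\Delta$, while $b_0\le\mathcal C(\varepsilon)$ grows at most linearly. We may therefore assume that $T/(1+\log b_0)$ exceeds any prescribed function of $(W,L,\ell,\sigma,\nu,\varepsilon)$.

By (18), it remains to prove

$$\mu\le\frac{64\gamma}L,\qquad\mu\le\frac C{\ell\sqrt R},\qquad\mu\le\frac{CK\varepsilon}{\kappa\ell\sigma}.\tag{19}$$

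The second inequality follows from the first and Theorem 2, because $\varepsilon\le c\sigma L/\ell$.

### D.2. The first inequality

Suppose that $\mu L>64\gamma$. Let $n\ge2$ be the multiplicity of $\lambda$. Normalize the rows of the corresponding $K\times n$ block of $U$ to unit vectors $\phi_k$. These rows have equal length by walk-regularity, so

$$\sum_k\phi_k=0,\qquad\frac1K\sum_k\phi_k\phi_k^\top=\frac In,\qquad\sum_lW_{kl}\phi_l=\lambda\phi_k.$$

Put $G_k(v)=\langle\phi_k,v\rangle^2-\|v\|^2/n$, so that $\sum_kG_k=0$. For $y=(u,v)\in\mathbb R\times\mathbb R^n$, consider the noiseless costs

$$J_k=-\frac L2u^2+\frac L4G_k(v)+\zeta\langle\phi_k,v\rangle+c_0L\rho^2\sin\Big(\frac u\rho\Big)\frac{G_k(v)}{\rho^2+\|v\|^2}.$$

Here $c_0\le1/2$ is a small absolute constant, $\rho=64\varepsilon/(c_0L)$, and $\zeta=C'L\rho/\gamma$ with $C'$ a large constant. Each $J_k$ is $L$-smooth, and $J=-Lu^2/2$. Started at the origin, this is an instance for large $\Delta$.

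By induction, $u_{k,i}=u_i$ and $v_{k,i}=\alpha_i\phi_k$ for scalars $u_i,\alpha_i$. Indeed, at such points $\nabla_vJ_k=(h\alpha_i+\zeta+\delta_i)\phi_k$. Here $h=\frac L2(1-\frac1n)\ge L/4$, and $\delta_i$ is independent of $k$ with $|\delta_i|\le L\rho$.

With $p=p_2$, $r=r_2$ and $\delta_{-1}=0$, recursion (4) becomes

$$\alpha_{i+1}=(1+p-r+p\mu h)\alpha_i-p(1+\mu h)\alpha_{i-1}+p\mu(\zeta\mathbf 1_{i=0}+\delta_i').$$

Since $p\ge1/4$ and $1-p\le2\gamma$, the product $p(1+\mu h)$ of the characteristic roots lies in $[1+2\gamma,2]$. Label them so that $|z_1|^2\ge1+2\gamma$ and $|z_2|^2\le2$. Then

$$\alpha_{i+1}-z_2\alpha_i=p\mu z_1^i\Big(\zeta+\sum_{s\le i}z_1^{-s}\delta_s'\Big).$$

The sum has modulus at most $CL\rho/\gamma$. For $C'$ large, the right side therefore has modulus at least $3\rho$. So $\max\{|\alpha_i|,|\alpha_{i+1}|\}\ge\rho$ for every $i$.

The numbers $g_i=(1-\frac1n)\alpha_i^2/(\rho^2+\alpha_i^2)\in[0,1]$ thus satisfy $g_i+g_{i+1}\ge1/4$. Moreover,

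$$u_{i+1}=(1-\mu L/2)u_i+\mu c_0L\rho\cos(u_i/\rho)\,g_i.$$

By induction $0\le u_i\le2c_0\rho$, so the cosine is at least $1/2$. Summing the recursion gives, for large $T$,

$$\frac1T\sum_{i<T}\|\nabla J(z_{c,i})\|\ge\frac{c_0L\rho\lfloor T/2\rfloor}{8T}-\frac{2c_0\rho}{\mu T}\ge2\varepsilon .$$

This contradicts $\mathcal G_T\le\varepsilon^2$.

### D.3. The third inequality

Suppose that $\mu>AK\varepsilon/(\kappa\ell\sigma)$ for a large absolute constant $A$. Recall that $n_\varepsilon=\kappa^2\sigma^2/(K\varepsilon^2)$. Using $\varepsilon\le\sigma L/\ell$, we get

$$\mu^2\ell^2/K\ge A^2/n_\varepsilon,\qquad1\ge\mu\nu\ge A/n_\varepsilon.$$

Let $N=\lceil n_\varepsilon/A\rceil\le2n_\varepsilon/A$. If $\beta\ge1/(2N)$, use the additive model. Otherwise $\Gamma_N\ge\mu^2\ell^2N/(4K)\ge A/4\ge16$, and we use the field model.

Take the type II cost with $d$ large. We show that its phase turns faster than $u$ can follow.

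Let $\tau=\lfloor c_2/(\mu g)\rfloor$, where $c_2\le1$ is a small absolute constant chosen below. Since $\mu g\le4/\kappa$, the choice $\kappa_0=8/c_2$ gives $c_2/(4\mu\nu)\le\tau\le N$. Let $\mathcal I$ be the set of indices with $T/2\le i<T-\tau$. For large $T$, it has at least $T/4$ elements.

Fix a block. For $i\in\mathcal I$, the innovations contribute to $t_{c,i+\tau}-t_{c,i}$ the amount

$$\Theta_i=\mu\sum_{j=1}^{\tau-1}B_jw_{c,i+\tau-j}+\mu B_\tau\sum_{s=0}^i\theta^sw_{c,i-s},\qquad B_j=\sum_{s<j}\theta^s\ge\tfrac12\min\{j,1/\beta\}.$$

Its coefficient vector has squared norm $\mu^2\Omega_i/K$, where

$$\Omega_i=\sum_{j<\tau}B_j^2+B_\tau^2\sum_{s\le i}\theta^{2s}.$$

Since $\theta^{2s}$ is nonincreasing, $\Omega_i$ varies by at most a factor $2$ over $\mathcal I$. For the same reason, times at least $i/2$ carry at least half of $\Omega_i$. In the additive model, $\theta^i\le\beta$ for large $T$. The coefficients are therefore recent.

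We claim that $\sigma_*^2\Omega_i\ge\sigma^2\tau^2/(32N)$. There are three cases.

- In the field model, $\beta\tau\le1/2$, so $B_\tau\ge\tau/2$.
- In the additive model with $\beta\tau\le1$, we have $B_\tau\ge\tau/2$ and $\sum_{s\le i}\theta^{2s}\ge1/(4\beta)$. Thus $\beta^2\Omega_i\ge\beta\tau^2/16$.
- In the additive model with $\beta\tau>1$, we have $B_j\ge1/(4\beta)$ for $j\ge\tau/2$. Thus $\beta^2\Omega_i\ge\tau/32$.

Each case gives the claim. Now set

$$\rho_0^2=\frac{\mu^2\sigma_*^2\,\Omega_{\lceil T/2\rceil}}{Kd}\ge\frac{c\,c_2^2A\varepsilon^2}{L^2d},\qquad\rho=C_1\rho_0,\qquad a=\frac{A^{1/4}\varepsilon}{L\sqrt d}.$$

Then $\eta\le CA^{-1/4}/c_2$, and the initial gap is bounded independently of $\Delta$. By (13),

$$\mathbb E\|o(\Theta_i)-o(0)\|\ge\mathbb E[1-\cos(\Theta_i/\rho)]\ge c_1.$$

The rest of the phase increment comes from $\partial_tH$, and the increment of $u_c$ comes from $\nabla_uH$. Using (15) and $\tau\mu g\le c_2$, we obtain

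$$\frac1T\sum_{i\in\mathcal I}\mathbb E\|o(t_{c,i+\tau})-o(t_{c,i})\|\ge\frac{c_1}4-Cc_2,\qquad\frac1T\sum_{i\in\mathcal I}\mathbb E\|u_{c,i+\tau}-u_{c,i}\|\le Cc_2a .$$

Fix $c_2$ small enough. The triangle inequality then gives

$$\frac1T\sum_{i<T}\mathbb E\|u_{c,i}-a\,o(t_{c,i})\|\ge\frac{c_1a}{16}.$$

By (14)–(15), the expected time average of $\|\nabla_xH\|$ at the centroid is at least $\frac L4(c_1/16-C\eta)a$. For $A$ large, squaring and summing over the blocks gives

$$\mathcal G_T\ge c\,dL^2a^2=c\sqrt A\,\varepsilon^2>\varepsilon^2.$$

This contradiction proves (19), and with (18) the theorem follows. □
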